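\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dT}{^{\dagger\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\viol}{viol}

\title{All linear programs are small\\ minimum 1-norm universal-solver problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
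\maketitle

\begin{abstract}
We show that computing a minimum (vector) 1-norm simultaneous universal
least-squares/minimum-norm solver is as general as linear programming. The
solutions of any system of linear equations and variable bounds, with integer
data of size $N$, can be read from the optimal solvers of an integer matrix of
rank $58k$ and order $O((N/k)\log N)$, for any power of two $k\le\sqrt N$. The
problem for rank 58 has a strongly polynomial algorithm if and only if linear
programming has one. Order $O(\sqrt N\log N)$ also suffices for minimum-rank
universal least-squares solvers, and for arbitrary generalized inverses. So, for
each of these three problems, a high-accuracy algorithm using $O(n^{4-\delta})$
bit operations at order $n$ would solve sparse linear programs with polynomially
bounded data and variables in subquadratic time. Under the Exponential Time
Hypothesis, finding a sparsest solver of any of the three kinds takes time
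$2^{\Omega(n^2)}$, which matches exhaustive search. In particular, our reduction
shows that finding a sparsest simultaneous solver is NP-hard, answering a
question of Xu, Fampa, Lee and Ponte.
\end{abstract}

\noindent\textbf{Keywords:} universal solver, generalized inverse, Moore-Penrose
properties, minimum 1-norm, sparsity, linear programming, strongly polynomial
algorithm, Exponential Time Hypothesis

\section{Introduction}

Suppose that a problem with data $A\in\R^{m\times n}$ and $b\in\R^m$ has to be
solved for one $A$ and many $b$. Following Machado, Fampa and Lee \cite{MFL}, we
call $H\in\R^{n\times m}$ a \emph{universal solver} if $Hb$ is a solution for
every admissible $b$. The universal solvers for the basic problems of linear
estimation are described by subsets of the following four properties.

\begin{theorem}[\cite{Pen}]
For every $A\in\R^{m\times n}$, exactly one $H\in\R^{n\times m}$, the
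Moore-Penrose pseudoinverse $A^\dagger$, satisfies
\begin{align}
&AHA=A,\tag{P1}\label{P1}\\
&HAH=H,\tag{P2}\label{P2}\\
&(AH)\T=AH,\tag{P3}\label{P3}\\
&(HA)\T=HA.\tag{P4}\label{P4}
\end{align}
\end{theorem}

For a list $\alpha$ of these properties, let $\cH_\alpha(A)$ be the set of
matrices that have them. The members of $\cH_1(A)$, the \emph{generalized
inverses}, are the universal solvers for consistent systems $A\theta=b$. The
members of $\cH_{13}(A)$ are the universal least-squares solvers, those of
$\cH_{14}(A)$ are the universal minimum 2-norm solvers, and those of
$\cH_{134}(A)$ are \emph{simultaneous} solvers for both problems. Adding \ref{P2}
selects the solvers of minimum rank; see \cite{BG} for these facts. Because
$A^\dagger$ is usually dense, one wants to solve
\begin{equation}
\min\{\|H\|_p : H\in\cH_\alpha(A)\},\tag{$P^p_\alpha$}
\end{equation}
either for $p=0$, the number of nonzeros, or for its convex surrogate $p=1$.

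Of the eight lists that contain \ref{P1}, the list $1234$ gives a single point,
and $12$ generally gives a nonconvex set. The other six give affine spaces, and
they are of two kinds. The equation $A\T AH=A\T$ defines $\cH_{13}(A)$, so
$P^p_{13}$ splits into one small problem for each column of $H$. Similarly,
$P^p_{14}$ splits by rows. We call $13$ and $14$ \emph{separable}, and we call
$1$, $123$, $124$ and $134$ \emph{coupled}.

A coupled problem has $mn$ variables, but it looks very special. Its constraints
are Kronecker products, its costs are all equal, its right-hand side is dictated
by $A$, and there is a closed formula for projecting onto its feasible region. The
formulations and algorithms of \cite{PFLX,PFLX2,MFL} all seek to exploit this
structure. We ask how much the structure can be worth, in the worst case, when an
exact or highly accurate solution is wanted. We find that it is worth very little.
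Up to logarithmic factors, the coupled problems for $n\times n$ matrices contain
every sparse linear program of size $n^2$.

\medskip
\noindent\textbf{Literature Overview.}
Sparse one-sided inverses were studied in \cite{DG}, and 1-norm minimization over
subsets of the Moore-Penrose properties was proposed in \cite{FFL}. Compact
formulations and first-order algorithms appear in \cite{PFLX,PFLX2,MFL}. For rank
$r$, \cite{MFL} proved that extreme solutions of $P^1_{134}$ have at most
$r(m+n-r)$ nonzeros. \cite{XFLP} established that $P^0_\alpha$ is NP-hard for
$\alpha=12,13,14,123,124$, extending a result of Dokmani\'c and Gribonval for
$\alpha=1$. The complexity of $P^0_{134}$ was left open there, and the question
was raised again in \cite{MFL}. Those reductions put the hard instance into a
single column or row of $H$. The same idea relates $P^1_{13}$ to basis pursuit,
which is equivalent to linear programming \cite{Til}. It needs both the rank and
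the order of $A$ to grow with the dimensions of the instance, and it cannot
distinguish coupled problems from separable ones.

Our model for a universality theorem is that of De Loera and Onn for 3-way
transportation programs \cite{DO}. Efficient reductions of general linear systems
and linear programs to structured ones are given in \cite{Ita,KZ,DKZ}. We borrow
three tools. The first is the use of a routing network \cite{Ben,Wak} to give a
constraint system a regular shape, as in \cite{PS}. The second is the
neighborliness of the moment curve \cite{Gal}. The third is the greedy harmonious
coloring of graphs of bounded degree \cite{LM}.

\medskip
\noindent\textbf{Organization and Contributions.}
In \S\ref{sec:border}, we describe all universal solvers for a family of bordered
matrices. In \S\ref{sec:margins}, we rewrite an arbitrary bounded linear system as
the problem of finding a nonnegative matrix with a few prescribed weighted row and
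column sums.

In \S\ref{sec:134}, we prove our main result, Theorem~\ref{thm:main}. A bounded
linear system with integer data of size $N$ is represented by $P^1_{134}$ for an
integer matrix of rank $58k$ and order $O((N/k)\log N)$, where $k\le\sqrt N$ is
any power of two. The product of the rank and the order is best possible, up to
the logarithm. The case $k=1$ shows that a strongly polynomial algorithm for rank
58 would give one for all of linear programming. For fixed rank, each of the other
five lists does have such an algorithm.

In \S\ref{sec:123}, we obtain order $O(\sqrt N\log N)$ for every coupled list. We
deduce a conditional barrier at $n^4$ bit operations for high-accuracy algorithms.
We also show, unconditionally, that writing an exact optimal solution as a matrix
of fractions can take $\Omega(n^4/\log^4n)$ bits.

In \S\ref{sec:zero}, we show that $P^0_\alpha$ is NP-hard for every coupled list,
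and that it takes time $2^{\Omega(n^2)}$ under the Exponential Time Hypothesis.
This reduction uses integers with polynomially many bits. Up to polynomial
factors, time $2^{n^2}$ suffices for the coupled lists, and time $2^n$ for the
separable ones. In \S\ref{sec:outlook}, we give some open questions.

\medskip
\noindent\textbf{Notation.}
For a matrix, $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the vector
(entrywise) norms, $\|\cdot\|_F$ is the Frobenius norm, and $\cR(\cdot)$ is the
range. Inequalities are entrywise, and $K^-:=\max\{-K,0\}$. We write $\one$ and
$J$ for an all-ones vector and matrix, and $V\dT$ for $(V^\dagger)\T$. The
\emph{order} of a matrix is the larger of its two dimensions. We use the fact that
if $LU=I$, then $\|U^\dagger\|_F\le\|L\|_F$. The notation $\tilde O$ hides
logarithmic factors.

A \emph{bounded program} is a system
\begin{equation}\label{BP}
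Bx=c,\qquad l\le x\le u,\tag{BP}
\end{equation}
with $B\in\Z^{\mu\times\nu}$ and integer vectors $c$ and $l\le u$. Its
\emph{size} is
\[
\textstyle N:=\mu+\nu+\sum_{i,j}\lceil\log_2(1+|B_{ij}|)\rceil,
\]
and its \emph{height} $\Gamma\ge2$ is a bound on the absolute values of its data.
Every linear program with integer data leads to a bounded program whose size is
linear in its own encoding length. For this, combine the primal constraints, the
dual constraints and the equality of the two objectives, and bound the variables
by Hadamard's inequality. We write $\poly$ for a quantity bounded by
$(N\Gamma)^{O(1)}$, with an absolute constant in the exponent. For a system of
linear equations and inequalities, $\viol(x)$ is the largest amount by which $x$
violates one of them.

\section{Universal solvers for bordered matrices}\label{sec:border}

Let $U\in\R^{m\times p}$ and $V\in\R^{n\times q}$ have full column rank, and let
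$C\in\R^{q\times p}$. All of the matrices that we construct have the form
\[
A(U,V,C):=\begin{bmatrix}0&U\\ V\T&-C\end{bmatrix}.
\]

\begin{lemma}\label{lem:border}
The matrix $A:=A(U,V,C)$ has rank $p+q$, and
\begin{equation}\label{eq:pinv}
A^\dagger=\begin{bmatrix}V\dT CU^\dagger&V\dT\\ U^\dagger&0\end{bmatrix}.
\end{equation}
Its generalized inverses are the matrices
\[
H=\begin{bmatrix}K&F\\ G&0\end{bmatrix}\quad\text{with}\quad
V\T KU=C,\quad V\T F=I,\quad GU=I.
\]
For such an $H$, we have the following.
\begin{enumerate}
\item[(i)] {\rm\ref{P3}} holds if and only if $G=U^\dagger$ and $V\T K=CU^\dagger$.
\item[(ii)] {\rm\ref{P4}} holds if and only if $F=V\dT$ and $KU=V\dT C$.
\item[(iii)] If {\rm\ref{P3}} holds, then {\rm\ref{P2}} holds if and only if the
rows of $K$ lie in $\cR(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
A=\begin{bmatrix}U&0\\0&I\end{bmatrix}
\begin{bmatrix}0&I\\ I&-C\end{bmatrix}
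\begin{bmatrix}V\T&0\\0&I\end{bmatrix},
\qquad
\begin{bmatrix}0&I\\ I&-C\end{bmatrix}^{-1}=\begin{bmatrix}C&I\\ I&0\end{bmatrix}.
\]
The first factor has full column rank, and the last has full row rank. This gives
the rank and \eqref{eq:pinv}. Canceling these two factors in \ref{P1} gives the
description of the generalized inverses. Then
\[
AH=\begin{bmatrix}UG&0\\ V\T K-CG&I\end{bmatrix},\qquad
HA=\begin{bmatrix}FV\T&KU-FC\\ 0&I\end{bmatrix}.
\]
The only left inverse $G$ of $U$ with $UG$ symmetric is $U^\dagger$, and similarly
for $V$. This gives (i) and (ii). Under \ref{P3}, the equation $H(AH)=H$ reduces to
$KUU^\dagger=K$, which is (iii).
\end{proof}

A \emph{margin system} is a set
\[
\cM(U,X,V,Y):=\{K\in\R^{n\times m}: KU=X,\ K\T V=Y\},
\]
where $U$ and $V$ have full column rank and $V\T X=Y\T U$. The last condition is
equivalent to the set being nonempty: it is clearly necessary, and when it holds,
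$XU^\dagger+V\dT Y\T(I-UU^\dagger)$ is a member. We call the system
\emph{balanced} if $\cR(X)\subseteq\cR(V)$ and $\cR(Y)\subseteq\cR(U)$.

\begin{corollary}\label{cor:border}\mbox{}
\begin{enumerate}
\item[(i)] If $\cM:=\cM(U,X,V,Y)$ is balanced and $A:=A(U,V,Y\T U)$, then
\[
\cH_{134}(A)=\left\{\begin{bmatrix}K&V\dT\\ U^\dagger&0\end{bmatrix}:K\in\cM\right\}.
\]
\item[(ii)] If the rows of $T\in\R^{q\times m}$ lie in $\cR(U)$ and
$A:=A(U,V,TU)$, then
\[
\cH_{123}(A)=\left\{\begin{bmatrix}K&F\\ U^\dagger&0\end{bmatrix}:
V\T K=T,\ V\T F=I,\ \text{the rows of $K$ lie in $\cR(U)$}\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we have $CU^\dagger=Y\T UU^\dagger=Y\T$ and $V\dT C=V\dT V\T X=X$. In
(ii), we have $CU^\dagger=T$. Now apply Lemma~\ref{lem:border}.
\end{proof}

\section{Linear programs as margin systems}\label{sec:margins}

We fix a bounded program of size $N$ and height $\Gamma$, and we rewrite it in
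three steps. We say that one linear system \emph{encodes} another if there is a
decoding map $\phi$, which selects distinct coordinates and adds integer constants
to them, such that
\begin{itemize}
\item $\phi$ is a bijection from the solutions of the first system to the
solutions of the second, and
\item $\viol(\phi(y))\le\poly\cdot\viol(y)$ for every point $y$.
\end{itemize}
A bounded number of encodings can be composed. When we check the second condition,
we write $\approx$ and $\gtrsim$ for relations that hold entrywise up to an error
of $\poly\cdot\viol(y)$. They are exact when $y$ is a solution. We often use the
following observation.
\begin{quote}
$(*)$ If at most $\poly$ quantities are each $\gtrsim0$, and their sum with
weights between $1$ and $\poly$ is $\approx0$, then each of them is $\approx0$.
\end{quote}

\subsection{Routing with matrix equations}

\begin{lemma}\label{lem:three}
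The program \eqref{BP} is encoded by a system of $O(N)$ bounded variables and
$O(N)$ equations. Each equation prescribes the sum of at most three variables,
with repetitions allowed, and each variable occurs in some equation. All data are
integers bounded by $\poly$.
\end{lemma}

\begin{proof}
We evaluate $Bx$ using only the operations $z:=-y$ and $z:=-(y+y')$. We compute
each nonzero term $B_{ij}x_j$ by Horner's rule on the binary digits of $|B_{ij}|$,
and then we add the terms of each row one at a time. We also compute each $-x_j$,
so that $x_j$ occurs. This takes $O(N)$ operations.

For each operation, we introduce a variable $z\in[-N\Gamma^2,N\Gamma^2]$ and the
equation $y+z=0$ or $y+y'+z=0$. We require the output for row $i$ to equal $c_i$
(for a zero row, the output is the empty sum). The new variables are determined by
$x$, and their bounds hold whenever $l\le x\le u$. An error in one operation is
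multiplied by at most $\Gamma$ on its way to an output. So $Bx\approx c$.
\end{proof}

A \emph{matrix system} of order $k$ has variables $W_1,\dots,W_t\in\R^{k\times k}$,
bounds $0\le W_i\le R_i$, and equations $e=1,\dots,s$. Each equation has one of the
two forms
\[
\textstyle\sum_iW_iQ_{ie}=C_e\quad\text{(\emph{plain})},\qquad\quad
\sum_iP_iW_iQ_{ie}=C_e\quad\text{(\emph{twisted})}.
\]
All data are integer $k\times k$ matrices, the $P_i$ are permutation matrices, and
$Q_{ie}\ge0$. For each $i$, at most three of the $Q_{ie}$ are nonzero. We may assume
that $s\ge7$ and $t\ge3$, by adding trivial equations and variables.

One matrix equation contains $k^2$ scalar equations, but they are wired in a fixed
pattern. The bounds, however, can be chosen separately for each entry. We use them
to set the switches of a routing network.

\begin{theorem}[\cite{Ben,Wak}]\label{thm:benes}
Every permutation $\pi$ of $\{0,1\}^d$ can be written, in time $\tilde O(2^d)$, as
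$\pi_1\circ\dots\circ\pi_{2d-1}$, where each $\pi_h$ is a permutation with the
following property. There is a map $\tau_h$ that flips one fixed bit, such that
$\pi_h(\omega)\in\{\omega,\tau_h(\omega)\}$ for all $\omega$.
\end{theorem}

\begin{lemma}\label{lem:route}
For every power of two $k\le\sqrt N$, the program \eqref{BP} is encoded by a matrix
system of order $k$, with $s,t=\Theta(Nk^{-2}\log N)$ and with data bounded by
$\poly$.
\end{lemma}

\begin{proof}
We start from Lemma~\ref{lem:three}, and we add empty equations so that their
number is $2^{d-2}$, with $N\le2^{d-2}=O(N)$. We give each equation four
\emph{slots}. We index the slots by $\{0,1\}^d$, with the last $d-2$ bits naming
the equation. Each occurrence of a variable takes one slot, which inherits the
bounds of that variable. Unused slots have both bounds equal to $0$. Let $\pi$ be a
permutation that fixes the unused slots, and that has the slots of each variable as
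one of its cycles. The system is now encoded by the following conditions on a
vector $y$ indexed by the slots: the bounds hold, the four slots of each equation
have the prescribed sum, and $y=y\circ\pi$.

We factor $\pi$ by Theorem~\ref{thm:benes}. The set $\Omega_h$ of slots moved by
$\pi_h$ is invariant under $\tau_h$. Let both $y^0$ and $y^{2d-1}$ stand for $y$.
We replace $y=y\circ\pi$ by the equations
\begin{equation}\label{eq:switch}
y^{h-1}+f^h+g^h=0,\qquad y^h+f^h+g^h\circ\tau_h=0\qquad(h=1,\dots,2d-1),
\end{equation}
in new vectors $y^1,\dots,y^{2d-2}$, $f^h$ and $g^h$. The bounds force $f^h$ to
vanish on $\Omega_h$, and $g^h$ to vanish off $\Omega_h$. All other new entries are
bounded in absolute value by the largest absolute value of a bound on $y$.

For $\omega\notin\Omega_h$, we get
$y^h(\omega)\approx-f^h(\omega)\approx y^{h-1}(\omega)$. For $\omega\in\Omega_h$,
we get $y^h(\omega)\approx-g^h(\tau_h\omega)\approx y^{h-1}(\tau_h\omega)$. So
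$y^h\approx y^{h-1}\circ\pi_h$, with an error of at most four times the violation.
These errors add up over $h$, and so $y\approx y\circ\pi$. Conversely, if $y$
satisfies its bounds and $y=y\circ\pi$, then there is exactly one feasible choice
of the new vectors.

We now read the last $2\log_2k$ bits of a slot as a row index and a column index.
This is possible because $k^2\le2^{d-2}$. Each vector becomes a list of $2^d/k^2$
matrices of order $k$, which we call blocks, and these are our variables. The sums
over four slots, and the first equations in \eqref{eq:switch}, are plain. For the
second equations in \eqref{eq:switch}, there are three cases.
\begin{itemize}
\item If $\tau_h$ flips a bit that names the block, then it permutes the blocks of
$g^h$. The equations are plain.
\item If $\tau_h$ flips a column bit, then it multiplies each block of $g^h$ on the
right by a permutation matrix. The equations are plain.
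\item If $\tau_h$ flips a row bit, then it multiplies each block of $g^h$ on the
left by a permutation matrix. We take this matrix as $P_i$ for these blocks, and we
declare the equations twisted.
\end{itemize}
All other blocks get $P_i:=I$. A block of $y$ occurs in three equations, and every
other block occurs in two. Finally, we shift the variables so that their lower
bounds are $0$.
\end{proof}

\subsection{Selecting blocks with moments}

In a margin system, every row of $K$ is subject to equations with the same
coefficients. Nevertheless, nonnegativity lets the right-hand side of a row select
the columns that the row may use.

\begin{proposition}\label{prop:margin}
Every matrix system of order $k$, with $s$, $t$, $k$ and its data bounded by
$\poly$, is encoded by a system
\[
K\in\cM(U,X,V,Y),\qquad K\ge0,
\]
with integer data bounded by $\poly$, in which $K$ is $(t+4)k\times(s+2t)k$.
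Moreover,
\begin{enumerate}
\item[(i)] $U$ has $10k$ columns, its entries are positive, and
$\|U^\dagger\|_F=O(k)$;
\item[(ii)] $V$ has $4k$ columns, its last $4k$ rows form an identity matrix, and
$V\one=\one$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K^\circ$ consist of the first $tk$ rows of $K$. We divide it into $k\times k$
blocks. There is a block row $i$ for each variable. There is a block column $e$ for
each equation, and there are two block columns $j'$ and $j''$ for each variable $j$.
The intended solution is
\begin{equation}\label{eq:intended}
K_{ii'}=W_i,\qquad K_{ii''}=R_i-W_i,\qquad K_{ie}=W_iQ_{ie},\qquad
K_{ij'}=K_{ij''}=0\quad(j\ne i),
\end{equation}
and the decoding map is $W_i:=K_{ii'}$.

\smallskip
\noindent\emph{Row equations.} For each $i$, we impose
\begin{align}
\textstyle\sum_{j=1}^tj^h\,(K_{ij'}+K_{ij''})&=i^hR_i&&(h=0,1,2),\label{eq:mom1}\\
\textstyle\sum_{e=1}^se^h\bigl(K_{ie}-\sum_{j=1}^tK_{ij'}Q_{je}\bigr)&=0
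&&(h=0,\dots,6).\label{eq:mom2}
\end{align}
The coefficients on the left do not depend on $i$. So these equations read
$K^\circ U_0=X^\circ$, where $U_0$ has $10k$ columns. Consider the rows of $U_0$ for
the block columns $1'',2'',3''$ and $e=1,\dots,7$. They form the Kronecker product
of $I_k$ with the direct sum of two fixed nonsingular Vandermonde matrices. Hence
the least singular value of $U_0$ is at least a positive absolute constant.

\smallskip
\noindent\emph{Column equations.} Let $\Lambda$ be the $4k\times tk$ matrix whose
$i$-th block column is the stack $(2I;\,-I;\,P_i;\,-P_i)$, and let
$V\T:=[\Lambda\ \ I]$. Each column of $\Lambda$ sums to $1$, so (ii) holds. Let
$M:=\sum_i\|R_i\|_1+\sum_{i,e}\|R_iQ_{ie}\|_1$. We take a block column of $Y\T$ to be
\[
(2C_e;\,-C_e;\,MJ;\,0),\qquad(2MJ;\,0;\,C_e;\,-C_e),\qquad\text{or}\qquad
(2MJ;\,0;\,MJ;\,0),
\]
according to whether it belongs to a plain equation $e$, to a twisted equation $e$,
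or to some $j'$ or $j''$. The equation $V\T K=Y\T$ makes the last $4k$ rows of $K$
the slack variables of $\Lambda K^\circ\le Y\T$. Put
$X_0:=(X^\circ;\ Y\T U_0-\Lambda X^\circ)$. Then $V\T X_0=Y\T U_0$. Moreover, if
$V\T K=Y\T$, then $KU_0=X_0$ is equivalent to $K^\circ U_0=X^\circ$.

\smallskip
\noindent\emph{Encoding.} If the $W_i$ solve the matrix system, then
\eqref{eq:intended} is nonnegative, and it satisfies \eqref{eq:mom1},
\eqref{eq:mom2} and $\Lambda K^\circ\le Y\T$. So it extends to a solution $K$.

Conversely, consider any $K$. From \eqref{eq:mom1}, we get
$\sum_j(j-i)^2(K_{ij'}+K_{ij''})\approx0$. By $(*)$, we have $K_{ij'}\approx0$ and
$K_{ij''}\approx0$ for $j\ne i$. Hence $W_i\gtrsim0$ and
$R_i-W_i\approx K_{ii''}\gtrsim0$. Now \eqref{eq:mom2} gives
\[
\textstyle\sum_e\psi(e)\,(K_{ie}-W_iQ_{ie})\approx0
\]
for every polynomial $\psi$ of degree at most $6$ with coefficients bounded by
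$\poly$. Let $E_i:=\{e:Q_{ie}\ne0\}$, so $|E_i|\le3$. Taking
$\psi(\xi):=\prod_{e\in E_i}(\xi-e)^2$ and using $(*)$, we get $K_{ie}\approx0$ for
$e\notin E_i$. Taking the Lagrange polynomials for $E_i$, we then get
$K_{ie}\approx W_iQ_{ie}$ for $e\in E_i$. So \eqref{eq:intended} holds up to
$\approx$. Block column $e$ of $Y\T\gtrsim\Lambda K^\circ$ now shows that equation
$e$ holds up to $\approx$. If $K$ is a solution, then all of this is exact, and so
$K$ is determined by the $W_i$.

\smallskip
\noindent\emph{Positivity.} Let $a\ge0$ have entries $1+\sum_{j,e}\|Q_{je}\|_1$ for
the columns of $U_0$ that come from \eqref{eq:mom1} with $h=0$, entries $1$ for
those that come from \eqref{eq:mom2} with $h=0$, and entries $0$ otherwise. Then
$U_0a\ge\one$. Put $\lambda:=1+\|U_0\|_\infty$ and $\Pi:=I+\lambda a\one\T$. The
entries of $\Pi^{-1}=I-\lambda a\one\T/(1+\lambda\one\T a)$ lie in $[-1,1]$. So
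$U:=U_0\Pi$ and $X:=X_0\Pi$ define the same margin system, violations change by a
factor of at most $\poly$, and (i) holds.
\end{proof}

Because $V\one=\one$, the entries of every $K$ in this margin system have the same
sum $w:=\one\T Y\one$. Therefore
\begin{equation}\label{eq:neg}
\|K\|_1=w+2\|K^-\|_1\qquad\text{for all }K\in\cM(U,X,V,Y).
\end{equation}

\section{Minimum 1-norm simultaneous universal solvers}\label{sec:134}

\begin{definition}
A matrix $A$ \emph{represents} \eqref{BP} for the list $\alpha$ if there are a
number $z$ and $\nu$ distinct positions in $H$ with the following properties. Here
$x(H)$ denotes $l$ plus the vector of the entries of $H$ in these positions.
\begin{enumerate}
\item[(R1)] Every $H\in\cH_\alpha(A)$ has $\|H\|_1\ge z$ and
$\viol(x(H))\le\poly\cdot(\|H\|_1-z)$.
\item[(R2)] Every solution of \eqref{BP} equals $x(H)$ for some
$H\in\cH_\alpha(A)$ with $\|H\|_1=z$.
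\end{enumerate}
\end{definition}

So, if the program is feasible, then the optimal solutions of $P^1_\alpha$ give
exactly its solutions, and nearly optimal ones give nearly feasible points.

\begin{theorem}\label{thm:main}
For every bounded program of size $N$ and height $\Gamma$, and every power of two
$k\le\sqrt N$, there is an integer matrix $A$ of rank $58k$ and order
$n=\Theta((N/k)\log N)$ that represents the program for the list $134$. The matrix
$H$ in {\rm(R2)} is unique. Both $\|A\|_\infty$ and $\|A^\dagger\|_\infty$ are at
most $(N\Gamma)^{O(1)}$, and $A$ can be constructed with $O(n^3)$ arithmetic
operations on integers of that magnitude.
\end{theorem}

To apply Corollary~\ref{cor:border}, we have to balance the margin system without
changing its 1-norm minimizers. We do this by appending pairs of columns whose
total 1-norm is locally constant.

\begin{lemma}\label{lem:balance}
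Let $\cM(U,X,V,Y)$ be a margin system. Let $E$ satisfy $V\T E=I+2Y\T Y$, let $v$ be
an integer vector with no zero entry, and let $D:=Mv\one\T$ have the shape of $E$,
where $M$ is a positive integer. Put $\Theta:=Y\T Y+D\T V$. Then
\[
K\ \mapsto\ K':=\begin{bmatrix}K&\ KY+D&\ KY-D-E\end{bmatrix}
\]
is a bijection from $\cM(U,X,V,Y)$ to $\cM(U',X',V,Y')$, where
\[
U':=\begin{bmatrix}U&-Y&-Y\\0&I&0\\0&0&I\end{bmatrix},\qquad
X':=\begin{bmatrix}X&\ D&\ -D-E\end{bmatrix},\qquad
Y':=\begin{bmatrix}Y\\ \Theta\\ -\Theta-I\end{bmatrix}.
\]
We have $\cR(Y')\subseteq\cR(U')$. Also $\|K'\|_1\ge\|K\|_1+\|2D+E\|_1$, with
equality if $M\ge\|K\|_1\|Y\|_\infty+\|E\|_\infty$.
\end{lemma}

\begin{proof}
A matrix satisfies $K'U'=X'$ if and only if it has the displayed form, with $KU=X$.
The first block of $(K')\T V=Y'$ is $K\T V=Y$. This implies the other two blocks,
because then $(KY+D)\T V=\Theta$ and
\[
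(KY-D-E)\T V=Y\T Y-D\T V-I-2Y\T Y=-\Theta-I.
\]
Next, $Y'=U'\,(0;\,\Theta;\,-\Theta-I)$. Finally, the two appended blocks differ by
$2D+E$, so the bound on $\|K'\|_1$ is the triangle inequality. For $M$ as stated,
their corresponding entries have (weakly) opposite signs, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cM:=\cM(U,X,V,Y)$ be given by Lemma~\ref{lem:route} and
Proposition~\ref{prop:margin}. We apply Lemma~\ref{lem:balance} twice.

The first time, we take $v:=\one$. We let $E$ equal $I+2Y\T Y$ in the last $4k$
rows, and zero elsewhere. We obtain a system $\cM(U',X',V,Y')$ with integer data and
with $\cR(Y')\subseteq\cR(U')$. The matrix $U'$ has $18k$ columns.

The second time, we apply the lemma to the transposed system $\cM(V,Y',U',X')$,
whose members are the matrices $(K')\T$. We take
\[
E:=(U')\dT\bigl(I+2(X')\T X'\bigr),\qquad
v:=(U\one;\,\one;\,-\one)=U'\,(\one;\,\one;\,-\one).
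\]
The vector $v$ has no zero entry, because $U>0$. Call the result
$\cM(\hat U,\hat X,\hat V,\hat Y)$, so that $\hat V=U'$. The lemma gives
$\cR(\hat Y)\subseteq\cR(\hat U)$. The columns of $Y'$, $D$ and $E$ all lie in
$\cR(U')$, so also $\cR(\hat X)\subseteq\cR(\hat V)$. Thus the system is balanced.
Although $\hat X$ need not be integer, $\hat U$, $\hat V$ and $\hat Y$ are. So
\[
A:=A(\hat U,\hat V,\hat Y\T\hat U)
\]
is an integer matrix. The matrix $\hat U$ has $4k+2\cdot18k=40k$ columns, and so $A$
has rank $58k$. Its order is $\Theta((s+t)k)=\Theta((N/k)\log N)$.

A left inverse of $U'$ is obtained by replacing its first block row with
$[\,U^\dagger\ \ U^\dagger Y\ \ U^\dagger Y\,]$. So $\|(U')^\dagger\|_F\le\poly$, and
in the same way $\|\hat U^\dagger\|_F\le\poly$. Every $K\ge0$ in $\cM$ has
$\|K\|_1=w$. Hence, in each application, we can choose $M\le\poly$ so that equality
holds in Lemma~\ref{lem:balance} for all matrices that come from such a $K$. This
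choice needs only upper bounds on norms, so no pseudoinverse has to be computed.
The matrix $A$ results from a bounded number of sums and products of integer
matrices, and $\|A\|_\infty\le\poly$. By \eqref{eq:pinv}, also
$\|A^\dagger\|_\infty\le\poly$.

By Lemma~\ref{lem:balance} and Corollary~\ref{cor:border}(i), there is a bijection
$K\mapsto H$ from $\cM$ to $\cH_{134}(A)$, under which $K\T$ is a submatrix of $H$.
Let $z$ be the sum of $w$, the two constants $\|2D+E\|_1$, and
$\|\hat U^\dagger\|_1+\|\hat V^\dagger\|_1$. By \eqref{eq:neg}, we have
\[
\|H\|_1\ge z+2\|K^-\|_1,\qquad\text{and}\qquad\|H\|_1=z\ \text{ if }K\ge0.
\]
The system $K\in\cM$, $K\ge0$ encodes \eqref{BP}, and its decoding map adds $l$ to
$\nu$ distinct entries of $K$. A matrix $K\in\cM$ violates this system by at most
$\|K^-\|_1$. This gives (R1), (R2) and the uniqueness.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main}, the product of the rank and the order is $O(N\log N)$.
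It cannot be made $o(N)$. Indeed, consider the program $2x=\one$, $0\le x\le\one$,
which has size $4\nu$. If an $m\times n$ matrix of rank $r$ represents it for the
list $134$, then every optimal $H$ has at least $\nu$ nonzeros. By the sparsity
bound of \cite{MFL}, some optimal $H$ has at most $r(m+n-r)$.
\end{remark}

Whether linear programming has a strongly polynomial algorithm is a well-known
question (see Smale's ninth problem \cite{Sma}). We use the standard meaning for
rational input: the number of arithmetic operations and comparisons is polynomial
in the dimensions, and the space is polynomial in the encoding length.

\begin{corollary}\label{cor:strong}
There is a strongly polynomial algorithm for $P^1_{134}$ on matrices of rank $58$
if and only if there is one for linear programming.
\end{corollary}

\begin{proof}
One direction holds because $P^1_{134}$ can be written as a linear program. For the
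other, by duality it suffices to find a solution of $Bx=c$, $x\ge0$, with integer
data, or to report that none exists. By Cramer's rule and Hadamard's inequality, we
may add the bounds $x_j\le M:=\prod_i(1+|c_i|+\sum_j|B_{ij}|)$.

We avoid the binary expansion of Lemma~\ref{lem:three} by writing a matrix system
of order $1$ directly. For each $j$, we take variables
$x_{j,1},\dots,x_{j,2\mu}\in[0,M]$ with $x_{j,h}+x_{j,h+1}=M$, and we identify $x_j$
with $x_{j,1}$. In row $i$, we replace $B_{ij}x_j$ by $B_{ij}x_{j,2i-1}$ if
$B_{ij}\ge0$, and by $|B_{ij}|(x_{j,2i}-M)$ otherwise. All coefficients are now
nonnegative, and each variable occurs in at most three equations. From this system,
Proposition~\ref{prop:margin} and the proof of Theorem~\ref{thm:main} produce a
matrix $A$ of rank $58$. They use a number of operations that is polynomial in
$\mu$ and $\nu$, on numbers of polynomial length. For an optimal $H$, either $x(H)$
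is a solution, or there is none.
\end{proof}

For the other five lists, fixing the rank does make the problem easy.

\begin{proposition}
For fixed rank $r$ and $\alpha\in\{1,13,14,123,124\}$, the problem $P^1_\alpha$ has
a strongly polynomial algorithm.
\end{proposition}

\begin{proof}
A weighted 1-norm can be minimized subject to a fixed number of independent
equations by enumerating the bases. Property \ref{P1} amounts to $r^2$ independent
equations, and each column of $H\in\cH_{13}(A)$ is subject to $r$ of them. This
handles the lists $1$ and $13$.

Next, $H\in\cH_{123}(A)$ if and only if \ref{P1} holds and the rows of $H$ lie in
$\cR(A)$. Up to scaling, $\cR(A)$ has at most $m^{r-1}$ nonzero vectors $g$ of
minimal support, because each is determined by $r-1$ of its zeros. Every vector of
$\cR(A)$ is a linear combination of them without cancellation \cite{Roc}. So we may
write row $i$ of $H$ as $\sum_g\lambda_{ig}g\T$, and minimize
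$\sum_{i,g}|\lambda_{ig}|\,\|g\|_1$ subject to \ref{P1}. The lists $14$ and $124$
follow by transposing $A$ and $H$.
\end{proof}

\section{Minimum 1-norm minimum-rank solvers and generalized inverses}\label{sec:123}

Although fixed rank is special to the list $134$, the other extreme of
Theorem~\ref{thm:main} holds for every coupled list.

\begin{theorem}\label{thm:coupled}
Let $\alpha\in\{1,123,124,134\}$. Every bounded program of size $N$ and height
$\Gamma$ is represented, for the list $\alpha$, by an integer matrix $A$ of order
$n=\Theta(\sqrt N\log N)$. Both $\|A\|_\infty$ and $\|A^\dagger\|_\infty$ are at
most $(N\Gamma)^{O(1)}$, and $A$ can be constructed with $O(n^3)$ arithmetic
operations on integers of that magnitude.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $k\le\sqrt N$. The list $134$ is covered
by Theorem~\ref{thm:main}, and $124$ follows from $123$ by transposition. For the
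other two lists, let $\cM:=\cM(U,X,V,Y)$ be given by Lemma~\ref{lem:route} and
Proposition~\ref{prop:margin}. Let $M:=|w|$, and put
\begin{equation}\label{eq:hatV}
\hat V:=\begin{bmatrix}I&V\\ I&0\end{bmatrix},\quad\text{which has the left inverse}\quad
\begin{bmatrix}0&I\\ V^\dagger&-V^\dagger\end{bmatrix}.
\end{equation}
In both cases, $\hat K$ denotes the upper-left block of $H$.

\smallskip
\noindent 1. \emph{The list $123$.} Put
\[
\hat U\T:=\begin{bmatrix}I&0&U\\0&I&-I\end{bmatrix},\qquad
T:=\begin{bmatrix}MJ&MJU-X&X\\ Y\T&0&Y\T U\end{bmatrix},\qquad
A:=A(\hat U,\hat V,T\hat U).
\]
A row lies in $\cR(\hat U)$ if and only if it has the form $(a,\,b,\,aU-b)$. The
rows of $T$ have this form. By Corollary~\ref{cor:border}(ii), the possible blocks
$\hat K$ are
\[
\hat K=\begin{bmatrix}K&Z&KU-Z\\ MJ-K&\ MJU-X-Z\ &X-KU+Z\end{bmatrix},
\qquad V\T K=Y\T,\quad V\T Z=0.
\]
Both $Z$ and $X-KU+Z$ are annihilated by $V\T$, and hence by $\one\T$. So
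$\hat K\gtrsim0$ and $(*)$ give $Z\approx0$ and $KU\approx X$. Conversely, if
$K\ge0$ lies in $\cM$, then $Z:=0$ gives $\hat K\ge0$. Here we use $K\le MJ$, $U>0$
and $MJU-X=(MJ-K)U$.

\smallskip
\noindent 2. \emph{The list $1$.} With $\Xi:=MJ$, put
\begin{equation}\label{eq:P1gadget}
\hat U:=\begin{bmatrix}I&U\\ I&0\end{bmatrix},\qquad
C:=\begin{bmatrix}\Xi&X\\ Y\T&V\T X\end{bmatrix},\qquad A:=A(\hat U,\hat V,C).
\end{equation}
By Lemma~\ref{lem:border}, the only condition on $\hat K$ is
$\hat V\T\hat K\hat U=C$. In terms of the four blocks of $\hat K$, it reads
\begin{gather}
K_{11}+K_{12}+K_{21}+K_{22}=\Xi,\label{eq:corner}\\
(K_{11}+K_{21})U=X,\qquad V\T(K_{11}+K_{12})=Y\T,\qquad V\T K_{11}U=V\T X.
\label{eq:rest}
\end{gather}
From \eqref{eq:rest} and $V\T X=Y\T U$, we get $V\T K_{21}U=V\T K_{12}U=0$. Hence
$\one\T K_{21}U\one=\one\T K_{12}U\one=0$. So $\hat K\gtrsim0$ and $(*)$ give
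$K_{21}\approx0$ and $K_{12}\approx0$. Then $K:=K_{11}$ satisfies the equations of
$\cM$ up to $\approx$. Conversely, if $K\ge0$ lies in $\cM$, then $K_{11}:=K$,
$K_{12}:=K_{21}:=0$ and $K_{22}:=MJ-K$ give $\hat K\ge0$.

\smallskip
In both cases, the conditions on $\hat K$, together with $\hat K\ge0$, encode
\eqref{BP}. Also, the entries of $\hat K$ have a constant sum $\hat w$, so
$\|\hat K\|_1=\hat w+2\|\hat K^-\|_1$. The other blocks of $H$ are constrained
independently of $\hat K$. Let $z$ be $\hat w$ plus their least total 1-norm. Then
(R1) and (R2) follow. Finally, $\hat U$ and $\hat V$ have left inverses bounded by
$\poly$, so \eqref{eq:pinv} gives the bound on $A^\dagger$.
\end{proof}

We say that $P^1_\alpha$ can be solved \emph{to high accuracy} within a given time
bound if, for every constant $a$, there is an algorithm with that bound for the
following task. The input is an integer matrix $A$ of order $n$, with
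$\|A\|_\infty,\|A^\dagger\|_\infty\le n^a$. The output must be entrywise within
$n^{-a}$ of some $H\in\cH_\alpha(A)$ whose 1-norm is within $n^{-a}$ of the minimum.

\begin{corollary}\label{cor:fine}
Let $\alpha$ be a coupled list, and let $0<\delta\le1$. Suppose that $P^1_\alpha$
can be solved to high accuracy with $O(n^{4-\delta})$ bit operations. Then, for
every constant $b$, and every feasible bounded program of size $N$ and height at
most $N^b$, a point of violation at most $N^{-b}$ can be found with
$\tilde O(N^{2-\delta/2})$ bit operations.
\end{corollary}

\begin{proof}
We construct $A$ by Theorem~\ref{thm:coupled}, with $\tilde O(N^{3/2})$ bit
operations. We run the algorithm for a large enough constant $a$, and we read $x$
from its output. By (R1) and (R2), the violation is at most $N^{O(b+1)}n^{-a}$.
\end{proof}

The programs in Corollary~\ref{cor:fine} include sparse nonsingular linear systems
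with polynomially bounded entries and condition number. Even for these, the best
bound that we know of is Kelner's \cite{Kel}, which is $\tilde O(N^2)$ when there
are $\tilde O(1)$ nonzeros per row. In contrast, $P^1_{13}$ consists of at most $n$
linear programs in $O(n)$ variables. So the algorithm of \cite{CLS} solves it to
inverse-polynomial accuracy with an expected $O(n^{3.38})$ arithmetic operations.
For exact solutions, there is an unconditional gap.

\begin{corollary}
Let $\alpha$ be a coupled list. For infinitely many $n$, there is an integer matrix
$A$ of order $n$, with $\|A\|_\infty,\|A^\dagger\|_\infty\le n^{O(1)}$, such that
every optimal solution of $P^1_\alpha$ takes $\Omega(n^4/\log^4n)$ bits when its
entries are written as fractions of binary integers. For the separable lists and
any integer $A$ with $\|A\|_\infty\le n^{O(1)}$, some optimal solution takes
$O(n^3\log n)$ bits.
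\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:coupled} to the program $3x_1=1$, $3x_{j+1}=x_j$,
$0\le x\le\one$. Every optimal $H$ contains the entries $3^{-1},\dots,3^{-\nu}$,
where $\nu=\Omega(n^2/\log^2n)$. For the list $13$, some optimal $H$ has columns that
are basic solutions of the corresponding columns of $A\T AH=A\T$. By Cramer's rule,
each entry takes $O(n\log n)$ bits. The list $14$ follows by transposition.
\end{proof}

\section{Sparsest universal solvers}\label{sec:zero}

Let $A$ have order $n$ and encoding length $L$. For each of our six lists, we can
test whether a given support admits a solver by solving a linear system. So
$P^0_\alpha$ can be solved in time $2^{n^2}L^{O(1)}$, and in time $2^nL^{O(1)}$ if
$\alpha$ is separable. We use the Exponential Time Hypothesis in the following
equivalent form \cite{IPZ}: for some $\gamma>0$, no algorithm decides the
satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\gamma N})$.

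\begin{theorem}\label{thm:eth}
Let $\alpha\in\{1,123,124,134\}$. From a 3-CNF formula with $N$ clauses, one can
construct in polynomial time an integer matrix of order $O(\sqrt N)$, such that the
satisfiability of the formula can be read from any optimal solution of
$P^0_\alpha$. Hence $P^0_\alpha$ is NP-hard. Under the Exponential Time Hypothesis,
there is a $\gamma'>0$ such that it cannot be solved in time
$2^{\gamma'n^2}L^{O(1)}$.
\end{theorem}

A \emph{null signing} of a matrix $S$ is a matrix $Z$ with $|Z_{ij}|=|S_{ij}|$ for
all $i,j$, and with $Z\one=0$ and $Z\T\one=0$.

\begin{lemma}\label{lem:sign}
From a 3-CNF formula with $N$ clauses, one can construct in polynomial time a
square integer matrix $S$ of order $O(\sqrt N)$, with $S\one=0$, that has a null
signing if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
We use the standard reduction to not-all-equal constraints. It replaces a clause
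$(a,b,c)$ by the constraints $(a,b,y)$ and $(\bar y,c,y_0)$, where $y$ is new and
$y_0$ is shared by all clauses. With truth values $\pm1$, three literals are not all
equal if and only if their sum is $\pm1$. So each constraint becomes a homogeneous
equation with one more variable. We give each occurrence of a variable its own copy,
and we join consecutive copies by equations. The formula is now satisfiable if and
only if a system $B\sigma=0$ has a solution $\sigma\in\{\pm1\}^\nu$. Here $B$ has
$O(N)$ rows and columns, and entries $0,\pm1$. It has at most four nonzeros per row,
and between one and three per column. We number the equations $e=1,2,\dots$, and we
put $h:=\lceil\sqrt\nu\,\rceil$.

A variable shares an equation with at most nine others. So we can partition the
variables into at most $h+10$ classes of size at most $h$, with no two variables of
a class in a common equation. (Color greedily with ten colors, and then split the
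color classes.) Let $\rho(j)$ be the class of variable $j$. A class meets at most
$3h$ equations, and an equation meets at most four classes. So we can greedily give
the equations colors $\chi(e)\in\{1,\dots,12h\}$, such that two equations that meet a
common class have different colors. The pairs $(\rho(j),\chi(e))$ with
$B_{ej}\ne0$ are then distinct.

Let $S_1$ have the entry $B_{ej}5^e$ in position $(\rho(j),\chi(e))$, for each such
pair. Let $S_0$ have $h$ columns, and for each variable $j$, let it have the nonzero
entry $-\sum_eB_{ej}5^e$ in a position of its own in row $\rho(j)$. All other
entries are zero. Put
\[
S:=\begin{bmatrix}S_1&0&S_0\\ 0&S_1&S_0\end{bmatrix},
\]
padded with zeros to make it square. Then $S\one=0$.

Suppose that $B\sigma=0$. Multiply the entries that belong to variable $j$ by
$\sigma_j$ in the first block row, and by $-\sigma_j$ in the second. This gives a
null signing.

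Conversely, consider the first block row of a null signing. Let $\sigma_{ej}$ and
$\sigma_j$ be the signs by which it multiplies the entries of $S_1$ and $S_0$. The
sums of row $i$ and of column $i'$ of the first block give
\[
\sum_{j:\,\rho(j)=i}\ \sum_{e:\,B_{ej}\ne0}B_{ej}(\sigma_{ej}-\sigma_j)\,5^e=0,
\qquad
\sum_{e:\,\chi(e)=i'}\Bigl(\sum_{j:\,B_{ej}\ne0}B_{ej}\sigma_{ej}\Bigr)5^e=0.
\]
In each of these sums, every power of $5$ occurs at most once, with an integer
coefficient of absolute value at most $4$. So all of the coefficients vanish. Hence
$\sigma_{ej}=\sigma_j$, and $B\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
The last two claims follow from the first. Let $S$ be given by
Lemma~\ref{lem:sign}, let $n_0$ be its order, and put
\[
V:=\begin{bmatrix}I&\one\\ -I&\one\end{bmatrix}\in\Z^{2n_0\times(n_0+1)}.
\]
For every $Z$, we have $\|Z+S\|_0+\|Z-S\|_0\ge\|S\|_0$, with equality if and only if
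$|Z_{ij}|=|S_{ij}|$ for all $i,j$. In each case below, the upper-left block of $H$ is
constrained independently of the other blocks. So an optimal $H$ minimizes the
number of nonzeros in that block.

\smallskip
\noindent 1. \emph{The lists $123$ and $124$.} Let the columns of $U$ be an integer
basis of $\one^\perp$, and let $T:=(2S;\,0)$. The rows of $T$ lie in $\cR(U)$,
because $S\one=0$. By Corollary~\ref{cor:border}(ii), the possible upper-left blocks
for $A(U,V,TU)$ are $(Z+S;\,Z-S)$, with $Z\one=Z\T\one=0$. Their least number of
nonzeros is $\|S\|_0$ if and only if $S$ has a null signing. The list $124$ follows
by transposition.

\smallskip
\noindent 2. \emph{The list $134$.} Put
\[
U:=V,\qquad X:=\begin{bmatrix}2S&0\\-2S&0\end{bmatrix},\qquad
Y:=\begin{bmatrix}2S\T&0\\-2S\T&0\end{bmatrix}.
\]
The margin system $\cM:=\cM(U,X,V,Y)$ is balanced, and
\[
\cM=\left\{\begin{bmatrix}Z+S&Z-S\\ Z-S&Z+S\end{bmatrix}:Z\one=Z\T\one=0\right\}.
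\]
It has a member with at most $\kappa:=2\|S\|_0$ nonzeros if and only if $S$ has a
null signing. Now apply Corollary~\ref{cor:border}(i).

\smallskip
\noindent 3. \emph{The list $1$.} We keep $U,X,V,Y$ from the previous case. The
equation $KU=X$ alone forces $\|K\|_0\ge\kappa$, because it prescribes the
difference of the two halves of each row. Likewise, $K\T V=Y$ alone forces
$\|K\|_0\ge\kappa$.

We use the matrix $A$ of \eqref{eq:hatV} and \eqref{eq:P1gadget}, with a different
$\Xi$. Write \eqref{eq:rest} as $\Phi\xi=\varphi$, where $\xi$ lists the entries of
$K_{11}$, $K_{12}$ and $K_{21}$. The entries of $\Phi$ are $0,\pm1$. Let
$\lambda:=4n_0^2$ be the number of entries of $\Xi$. Put $\Delta:=(3\lambda)!$ and
$\beta:=\Delta(1+\|\varphi\|_1)+2$, and let the entries of $\Xi$ be
$\beta,\beta^2,\dots,\beta^\lambda$. We claim that
\eqref{eq:corner}--\eqref{eq:rest} has a solution $\hat K$ with at most
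$\kappa+\lambda$ nonzeros if and only if some $K\in\cM$ has at most $\kappa$
nonzeros. Given such a $K$, we take $K_{11}:=K$, $K_{12}:=K_{21}:=0$ and
$K_{22}:=\Xi-K$.

Conversely, let $\hat K$ be such a solution. Let $\Sigma$ be the support of its part
$\xi$, and let $r$ be the rank of the column submatrix $\Phi_\Sigma$. Suppose that
$K_{22}$ had $|\Sigma|-r+1$ zeros. Take the corresponding equations of
\eqref{eq:corner}, together with $r$ independent rows of
$\Phi_\Sigma\xi_\Sigma=\varphi$. These are $|\Sigma|+1$ equations satisfied by
$\xi_\Sigma$, with coefficients $0,\pm1$. By Cramer's rule, their left-hand sides
have a nontrivial dependency with integer multipliers bounded by $\Delta$. This
dependency involves at least one equation of \eqref{eq:corner}. Applying it to the
right-hand sides shows that $\beta$ is a root of a nonzero integer polynomial whose
coefficients are at most $\beta-2$ in absolute value. This is impossible.

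So $K_{22}$ has at most $|\Sigma|-r$ zeros, and
$\|\hat K\|_0\ge|\Sigma|+\lambda-(|\Sigma|-r)=\lambda+r$. Hence $r\le\kappa$, and
\eqref{eq:rest} has a basic solution $(K_{11}',K_{12}',K_{21}')$ with at most
$\kappa$ nonzeros. Because $\|K_{11}'+K_{21}'\|_0\ge\kappa$, we have $K_{12}'=0$.
Because $\|K_{11}'+K_{12}'\|_0\ge\kappa$, we have $K_{21}'=0$. So $K_{11}'\in\cM$,
which proves the claim.
\end{proof}

For the list $134$, the other blocks of $H$ are fixed. The formula is satisfiable if
and only if the optimal value is at most $\kappa+2\|V^\dagger\|_0$. So the decision
version of $P^0_{134}$ is NP-complete, which answers the question of
\cite{XFLP,MFL}.

\section{Outlook}\label{sec:outlook}

Our results concern the worst case, and exact or highly accurate solutions. They do
not conflict with the good performance of Douglas--Rachford splitting that is
reported in \cite{MFL} for random matrices and moderate tolerances. They do show
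that, for a coupled problem, a high-accuracy guarantee of $O(n^{4-\delta})$ needs
either an assumption on $A$ beyond polynomial conditioning, or an advance for
sparse linear programming in general.

We did not try to minimize the constant $58$. For rank one, $P^1_{134}$ is a
minimum-cost flow problem after scaling the rows and columns of $H$, and so it has
a strongly polynomial algorithm. It would be interesting to find the least rank for
which Corollary~\ref{cor:strong} can be proved, and in particular to settle rank
two. We also do not know whether the factor $\log N$ in Theorem~\ref{thm:main} can
be removed, or whether the bound of Theorem~\ref{thm:eth} holds for matrices with
polynomially bounded entries. Finally, our constructions do not treat the nonconvex
list $12$, of reflexive generalized inverses with no symmetry requirement.

\end{document}
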